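# On Sampler Anchoring under Unbiased Execution Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-Regularized Policy Optimization (KLPO) regularizes a language model toward the probabilities its inference engine actually used, in order to absorb execution mismatch without importance weights or a reference scoring pass. We determine how far this is possible when there is no lag, the records are exact, and the engine's logit errors have mean zero and size at most $\delta$. The errors do not average out. If they are independent across tokens, the regularizer performs gradient *ascent* on the trainer–sampler divergence. With unlimited capacity and exact fitting, the worst-case long-run regret is then $\min\{1,(2+O(\delta))\beta\kappa\}$, where $\beta$ is the KL coefficient and $\kappa=T\delta^2/8$ bounds the mismatch KL of a $T$-token response. If the errors persist through a rollout, the worst-case drift grows to order $\beta\min\{T\delta,T^{3/2}\delta^2\}$, and stochastic rounding of one weight can drive KLPO to the worst policy even as $\kappa\to0$. Changing the loss is expensive. Exact immunity to zero-mean noise forces the second moment of trajectory importance weighting, which we show is exactly minimax. For any update anchored at the sampler, merely moving in the right direction can require a relative second moment of about $e^{\kappa}$, and a reflection weight attains this exponent.

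## 1 Introduction

Reinforcement learning for language agents samples with one program and differentiates with another. The sampler differs from the trainer because its weights are old and because its arithmetic is different. Zhang (2026) treats both differences at once by placing the KL anchor at the sampler and fitting the resulting log-ratio condition by least squares. The method, KLPO, needs no importance weight and no second scoring pass, and its gradient identities hold for every sampler.

Those identities describe one round. Over many rounds, the trainer moves toward the sampler and the next sampler is built from the trainer. A systematic engine error therefore accumulates, as Li, Lu, and Gao (2026) observe for a related penalty. The natural response is to make the error unbiased, for example by stochastic rounding (Gao and Gao, 2026; Wang and Wang, 2026). Pulls toward unbiased copies of the trainer might then be expected to cancel.

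We show that they do not, for two reasons. A token that the noise favors is sampled more often, so the regression sees favorable errors more often than unfavorable ones. In addition, a prefix carries information about the noise that produced it, so the error is no longer centered once the prefix is given. We quantify both effects and the cost of removing them.

- **The anchor rewards mismatch** (Section 3.1). Under independent noise and for any architecture, KLPO is a policy gradient plus a bonus for the symmetrized trainer–sampler KL.
- **The exact price with unlimited capacity** (Section 3.2). The long-run regret is at most $2\beta\kappa(1+4\delta)$, and a three-token task attains the constant $2$.
- **Collapse under vanishing mismatch** (Section 4). Correlation along a rollout lowers the noise level at which the drift matters from $T^{-1/2}$ to $T^{-3/4}$. Both exponents are tight.
- **Lower bounds beyond KLPO** (Section 5). Sampler-anchored updates need second moments exponential in $\kappa$ to resist unbiased noise. We prove two such bounds and match both.

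## 2 Background

A rollout has $T$ generated tokens $a_1,\ldots,a_T$ and a terminal reward $R\in[0,1]$. The history $s_u$ before token $u$ contains the prompt, the earlier tokens, and any tool outputs, which may be random. There are finitely many histories, and we discard those that cannot occur. The trainer is $p_\theta(\cdot\mid s)=\operatorname{softmax}z_\theta(s)$, with differentiable logits and Jacobian $\partial z_\theta(s)$. We write $\operatorname{osc}x=\max_ax_a-\min_ax_a$ and $F(q)=\operatorname{diag}(q)-qq^\top$.

**Assumption 1 (Unbiased Execution).** Each rollout is generated by
$$q_\xi(\cdot\mid s)=\operatorname{softmax}\big(z_\theta(s)+\xi(s)\big).$$
The field $\xi$ is drawn before the rollout from a fixed law, independently of everything else. At every history, $\mathbb E\xi(s)=0$ and $\operatorname{osc}\xi(s)\le\delta$.

**Assumption 2 (Complete Records).** The record of a rollout contains its tokens, its reward, and the next-token distributions of the trainer and the realized sampler at every visited history.

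The noise is *independent* if the vectors $\xi(s)$ are mutually independent, and *symmetric* if $\xi$ and $-\xi$ have the same law. Let $d_\xi(s)$ be the probability that $q_\xi$ reaches $s$. Let $J(\theta)$ be the sampler's expected reward, averaged over $\xi$, and let $J^\star$ be the best expected reward of any policy. By Hoeffding's lemma, at each history
$$\mathrm{KL}(p_\theta\|q_\xi)\le\delta^2/8,\qquad \mathrm{KL}(q_\xi\|p_\theta)\le\delta^2/8.\tag{1}$$
Hence $\kappa=T\delta^2/8$ bounds both divergences between the laws of complete rollouts.

Each realization of $\xi$ is a valid collection sampler in the sense of Zhang (2026). The profiled token objective, averaged over these samplers, is
$$\mathcal L(\theta')=\frac1{2\beta}\,\mathbb E\sum_u\operatorname{Var}_{a\sim q_\xi(\cdot\mid s_u)}\Big[Q^\xi(s_u,a)-\beta\log\frac{p_{\theta'}(a\mid s_u)}{q_\xi(a\mid s_u)}\Big],\tag{2}$$
where $Q^\xi$ is the action value of $q_\xi$. For one sampler, its unrestricted minimizer is the target proportional to $q_\xi e^{Q^\xi/\beta}$. Zhang proves that token regression and sequence regression, with full or Monte Carlo KL, have the same mean update:
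$$U(\theta)=-\nabla_{\theta'}\mathcal L\big|_{\theta'=\theta}=\mathbb E\sum_u(R-\beta\ell_u)\,\widetilde g_u.\tag{3}$$
Here $\ell_u=\log\big(p_\theta(a_u\mid s_u)/q_\xi(a_u\mid s_u)\big)$, and $\widetilde g_u$ is the trainer's score minus its mean under $q_\xi(\cdot\mid s_u)$.

We study two population iterations. *Gradient steps* set $\theta_{t+1}=\theta_t+\gamma U(\theta_t)$ with $\gamma>0$. *Exact fitting* takes $\theta_{t+1}$ to minimize (2), with the samplers built from $\theta_t$.

## 3 Independent Noise

Proofs for the results below are collected in Appendix A.

### 3.1 The Anchor Ascends the Mismatch

Define the mismatch at a history by
$$\mathcal M_\theta(s)=\mathbb E\big[\mathrm{KL}(q_\xi\|p_\theta)+\mathrm{KL}(p_\theta\|q_\xi)\big],$$
where both distributions are conditioned on $s$ and both depend on $\theta$.

**Proposition 1 (Mismatch Bonus).** Under Assumption 1,
$$U=\nabla J+\beta B,\qquad B=\mathbb E\sum_u\partial z_\theta(s_u)^\top F\big(q_\xi(\cdot\mid s_u)\big)\,\xi(s_u).\tag{4}$$
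If the noise is independent, then
$$\boxed{\,U=\nabla J+\beta\sum_s\mathbb E[d_\xi(s)]\,\nabla_\theta\mathcal M_\theta(s).\,}\tag{5}$$

We call $\beta B$ the *drift*. Equation (5) has the form of a policy gradient with an entropy bonus, with the mismatch in place of the entropy. The penalty pulls the trainer toward each frozen sampler, but the sampler then moves with the trainer. The net motion is toward next-token distributions that the engine reproduces poorly.

### 3.2 The Price with Unlimited Capacity

**Theorem 2 (Tight Long-Run Regret).** Give every history its own free logits and use exact fitting.

(a) For independent noise with $\delta\le1/4$, and for every task, initialization, and $\beta>0$,
$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\big(J^\star-J(\theta_t)\big)\le 2\beta\kappa\,(1+4\delta).$$

(b) Suppose $0<\Delta\le1$ and $\Delta<\beta T\frac\delta2\tanh\frac\delta2$. There is a deterministic three-token task with independent symmetric noise in which $J^\star=\Delta$ and $J(\theta_t)\to0$, from initializations arbitrarily close to optimal.

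Since $T\frac\delta2\tanh\frac\delta2=2\kappa(1-O(\delta^2))$, the worst-case regret is $\min\{1,(2+O(\delta))\beta\kappa\}$.

The task in (b) has one good token, which the engine computes exactly, and two bad tokens whose logits receive opposite errors. Whichever bad token is favored dominates the data, so the fit raises both. No approximation error or sampling error is involved.

## 4 Noise That Persists through a Rollout

A rounded weight affects every token of a response. The following task shows what this correlation can do. With two tokens $\pm1$, we use a single logit, the log-odds of $+1$. We write $\sigma$ for the logistic function and $f=\sigma'$.

**The majority task.** A response consists of a preamble of odd length $m$ and an answer of length $n=T-m$. The reward is the fraction of answer tokens equal to $+1$. Let $\chi\in\{\pm1\}$ be the majority token of the preamble. The model is log-linear, with logit
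$$\alpha\ \text{ in the preamble},\qquad \theta-\alpha\chi\ \text{ in the answer}.$$
The trainer learns $\theta$ and holds $\alpha=0$. The engine rounds $\alpha$ to $\zeta\delta$, where $\zeta$ is a fair sign. This noise is symmetric and satisfies Assumption 1.

**Theorem 3 (Drift under Correlated Noise).** Let $\Gamma=\min\{T\delta,\,T^{3/2}\delta^2\}$.

(a) In any model, let $v$ satisfy $\operatorname{osc}(\partial z_\theta(s)v)\le1$ at every history. Then $|\langle v,B\rangle|\le\Gamma/3$. For independent noise, $|\langle v,B\rangle|\le T\delta^2/4$.

(b) Let $T\ge400$ and $\delta\le1/14$, and take the majority task with $T/2\le m\le T/2+2$. Then $B\le-\Gamma/250$ at $\theta=0$. If $\beta\Gamma>50$, both exact fitting and gradient steps of any size give $J(\theta_t)\to0$ from every initialization, although $\sup_\theta J=1$.

Appendix B contains the proof. The answer error $-\zeta\chi\delta$ has mean zero at every fixed history. On visited histories it has negative mean, because $\chi$ tends to agree with $\zeta$.

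Fix $\beta$ and set $\delta=8\beta^{-1/2}T^{-3/4}$. For large $T$, KLPO converges to the worst policy while $\kappa=8/(\beta\sqrt T)$ tends to zero. Thus collapse occurs even when the two engines' laws on *complete responses* are arbitrarily close, at every $\theta$ and for every realization of the noise. Gradient steps with $\beta=0$ converge to the optimum on the same task.

| Execution error | Worst-case drift, up to constants | Noise level giving drift of order one |
|---|---|---|
| Systematic, for comparison | $\beta T\delta$ | $T^{-1}$ |
| Zero mean, correlated | $\beta\min\{T\delta,T^{3/2}\delta^2\}$ | $T^{-3/4}$ |
| Zero mean, independent | $\beta T\delta^2$ | $T^{-1/2}$ |

*Table 1. The drift of KLPO at fixed $\beta$. A constant logit shift attains the first row, the majority task the second, and the three-token task the third.*

Freezing $\alpha$ is only a convenience. Reversing $\zeta$ and all preamble tokens preserves their joint law and negates the update to $\alpha$, so gradient steps started at $\alpha=0$ stay there. The reward can also be made binary, without changing any action value, by a final tool call that checks one random answer token.

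## 5 Lower Bounds for Other Sampler Anchors

Token-level importance weights replace $F(q_\xi)$ in (4) by $F(p_\theta)$. This is the mean update of regularized score centering when its caps are inactive (Bai et al., 2026), and it has no drift under independent noise. On the majority task, however, its mean update is $f(\theta)\big(1-\beta n\delta\,\mathbb E[\zeta\chi]\big)$, which is negative under the conditions of Theorem 3(b).

We now bound the cost of doing better. The proofs are in Appendix C.

### 5.1 Exact Immunity Forces Trajectory Weights

Consider two tokens, no tools, zero reward, and a uniform trainer with one free logit per history. Let $\mathcal S$ be the set of nonterminal histories. The sampler has logits $x\in[-\delta,\delta]^{\mathcal S}$, which may come from staleness or from noise.

A *rule* is any randomized map from the record to an update $g\in\mathbb R^{\mathcal S}$ with finite second moment. It may change logits at unvisited histories. Write $G(x)=\mathbb E_xg$, and let $\mathcal F=\operatorname{diag}(d_0(s)/4)$ be the trainer's Fisher matrix.

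- The rule is *restoring* if $G(\lambda x)/\lambda\to\beta\mathcal Fx$ as $\lambda\to0$, for every $x$. This says that it acts to first order like a KL penalty with coefficient $\beta$, as KLPO does.
- The rule is *immune* if $\mathbb EG(\xi)=0$ for every noise law in Assumption 1.

**Theorem 4 (Minimax Cost of Immunity).** Over all restoring and immune rules,
$$\boxed{\ \min_{\text{rules}}\ \sup_x\ \mathbb E_x\|g\|^2=\frac{\beta^2\delta^2}{16}\sum_{u=0}^{T-1}\cosh^{2u}\frac\delta2 .\ }$$
The minimum is attained by the trajectory-weighted rule
$$g_s=\mathbf 1\{s\text{ is visited}\}\,\frac{d_0(s)}{d_x(s)}\,\frac{\beta x(s)}4 .$$
If a rule reads $N$ rollouts from the same sampler, the lower bound holds after division by $N$.

As $\delta\to0$ with $\kappa$ fixed, the minimum tends to $\beta^2(e^{2\kappa}-1)/4$. By comparison, KLPO token regression has second moment at most $\beta^2T\delta^2=8\beta^2\kappa$.

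### 5.2 The Cost of the Correct Sign

One might accept some drift, assume symmetric noise, and ask only that training move in the right direction. This lowers the exponent from $2\kappa$ to $\kappa$, and no further.

With two tokens, consider any update $g=\sum_uc_u\nabla z_\theta(s_u)$ whose coefficients are randomized functions of the record. Let $z^+(s)$ be the logit of the target proportional to $qe^{Q^q/\beta}$. We call the update *anchored at $s$* if, for every fixed sampler $q$,
$$\mathbb E_q[c_u\mid s_u=s]\,\big(z^+(s)-z_\theta(s)\big)\ge0 .$$
The condition only forbids moving a logit away from its target on average. It holds for both KLPO routes and for the token-weighted update above. It survives multiplication by any nonnegative weight or mask computed from the record up to $s$. At answer histories of the majority task, the response-level Gibbs target has the same logit $z^+$, so the choice between the two targets is immaterial.

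**Theorem 5 (Exponential Cost of Improvement).** Take the majority task with $\beta n\delta>1$, and any update anchored at the answer histories. At every $\theta$,
$$\mathbb Eg>0\quad\Longrightarrow\quad\frac{\mathbb Eg^2}{(\mathbb Eg)^2}\ge\cosh^m\frac\delta2 .$$

To match this bound, reflect the sampler through the trainer. The conditional $q_{-\xi}\propto p_\theta^2/q_\xi$ is computable from the record, and so is
$$w_u=\min\Big\{1,\frac{d_{-\xi}(s_u)}{d_\xi(s_u)}\Big\},\qquad
g^{\rm refl}=\sum_uw_u\,e^{\ell_u}(R-\beta\ell_u)\,\nabla\log p_\theta(a_u\mid s_u).$$

**Proposition 6 (Reflection Weights).** For every task, model, and symmetric noise law, the term of $g^{\rm refl}$ proportional to $\beta$ has mean zero, and $\mathbb Ew_u\ge e^{-\kappa-\sqrt{2\kappa}}$. On the majority task the update is anchored, has positive mean, and satisfies
$$\frac{\mathbb E(g^{\rm refl})^2}{(\mathbb Eg^{\rm refl})^2}\le\Big(\frac{ne^\delta(1+\beta\delta)}{f(\theta)}\Big)^2e^{\kappa+\sqrt{2\kappa}} .$$

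Fix $\beta,\delta,\theta$ and $n>1/(\beta\delta)$, and let $m\to\infty$. Together, the two results show that the smallest relative second moment of an improving anchored update is $\exp\big((1+O(\delta^2)+o(1))\kappa\big)$.

### 5.3 Consequences for Training

The obstruction is that a record does not separate staleness, which the anchor should resist, from noise, which it should ignore. A reference scoring pass supplies the missing information.

Replace $\ell_u$ by the log-ratio of the current trainer to the *trainer* at the collection checkpoint, and keep the score centered under the sampler. At zero lag, (3) then equals $\nabla J$ for any noise. Under independent noise, exact fitting with unlimited capacity has vanishing average regret (Appendix A.3).

A KL anchor can therefore do without trajectory weights, or without a reference pass. Doing without both exposes it to drift under unbiased noise.

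## 6 Related Work

**Sampler-anchored objectives.** Equations (2) and (3) are due to Zhang (2026), who builds on the score centering of Marek and Ryabinin (2026). Our results use these identities and concern what happens when they are iterated. The drift removed by score centering is proportional to the mean reward. The drift studied here comes from the regularizer and remains after exact centering. Bai et al. (2026) prove convergence for a reverse-KL sampler anchor when each new sampler equals the fitted trainer.

**Execution mismatch.** Li, Lu, and Gao (2026) report that a sampler anchor ties the trainer to a fixed degraded copy of itself. They also bound the bias of capped token weights from below by the probability mass above the cap. That mass is zero in our examples for any cap of at least $e^\delta$. Closest to our question, Wang and Wang (2026) note that a ratio objective cannot distinguish weight movement from rounding noise, so that redrawn rounding pulls the policy toward a different draw at each step. We compute the mean of such pulls, its worst-case effect, and the cost of cancelling it. The remedy in Section 5.3 is the decoupling of Hilton et al. (2022), which Li, Zhou, and Lan (2026) combine with score centering.

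**Borrowed ideas.** The end of the proof of Theorem 2(a) follows the mirror-descent analysis of Agarwal et al. (2021). Their monotone improvement step is unavailable here, and we replace it by a bound on the variation of the iterates. Ortega et al. (2021) describe sequence models that treat their own actions as evidence about a hidden variable, which resembles the mechanism of Section 4. Exponential costs of changing measure are classical (Jiang and Li, 2016; Chatterjee and Diaconis, 2018). In our setting the reward gradient $\nabla J$ needs no change of measure, and the regularizer alone incurs the cost. The weight $w_u$ has the form of the acceptance probability of Metropolis et al. (1953).

## 7 Conclusion

Anchoring at the sampler converts unbiased execution noise into a systematic force. Under independent noise, its worst-case cost is about $2\beta\kappa$ even with unlimited capacity. Under correlated noise and shared parameters, it can cost the entire reward while $\kappa$ vanishes. Resisting it from rollout records alone takes a second moment exponential in $\kappa$.

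These are worst-case statements about population updates. Rounding in a nonlinear network gives zero-mean logit errors only to first order, and the size of the drift in such networks remains to be measured. We also leave open the exact regret for correlated noise with unlimited capacity.

# Appendix

## A Proofs for Independent Noise

### A.1 The Mismatch Bonus

*Proof of Proposition 1.* At a history $s$, the centered score of token $a$ is
$$\partial z_\theta(s)^\top(e_a-q_\xi)=\nabla_\theta\log q_\xi(a\mid s).$$
The reward term of (3) is therefore $\nabla J$. Also, $-\ell_u$ equals $\xi_{a_u}(s_u)$ plus a term that does not depend on the token. Averaging over the token gives (4).

The two KL divergences sum to $\langle\xi,q_\xi-p_\theta\rangle$. Since $\mathbb E\xi=0$, we have $\mathcal M=\mathbb E\langle\xi,q_\xi\rangle$, whose gradient in $z$ is $\mathbb E[F(q_\xi)\xi]$. For independent noise, $d_\xi(s)$ is independent of $\xi(s)$, and (5) follows. ∎

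### A.2 One Exact Fit

Fix a history and omit it from the notation. As functions of its logits $z$, let
$$p=\operatorname{softmax}z,\quad q=q_\xi,\quad\bar q=\mathbb Eq,\quad \bar F=\mathbb EF(q),\quad\Psi=\mathbb E\log\sum_ae^{z_a+\xi_a}.$$
Then $\nabla\Psi=\bar q$ and $\nabla^2\Psi=\bar F$. The kernel of $\bar F$ consists of the constant vectors, and $\mathbb E[F(q)\xi]$ is orthogonal to them. Hence there is a unique smooth $b(z)$ with
$$\bar Fb=\mathbb E[F(q)\xi]=\nabla\mathcal M,\qquad\sum_ab_a=0.\tag{6}$$

The quantities $d_\xi(s)$, $\xi(s)$, and $Q^\xi(s,\cdot)$ depend on the noise at disjoint sets of histories, so they are independent. Independence also shows that the marginal rollout law is that of the policy $\bar q$, and that $Q=\mathbb EQ^\xi$ is its action value. The normal equation of (2) is thus $\beta\bar F(z'-z)=\bar FQ+\beta\,\mathbb E[F(q)\xi]$. Up to an irrelevant constant,
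$$z'=z+Q/\beta+b(z).\tag{7}$$

**Lemma A.1 (Size and Smoothness of the Drift).** Let $\delta\le1/4$.

(i) For every token $a$, $\langle\bar q,b\rangle-b_a\le\delta^2/4+\delta^3$.

(ii) The derivative $\dot b$ of $b$ in any direction $v$ satisfies $\operatorname{osc}\dot b\le\frac32\sqrt{v^\top\bar Fv}$.

*Proof.* Let $\mathbb E_a$ denote expectation after reweighting the noise law by $q_a/\bar q_a$. Dividing row $a$ of (6) by $\bar q_a$ gives
$$b=r+Pb,\qquad r_a=\mathbb E_a[\xi_a-\langle q,\xi\rangle],\qquad (Py)_a=\mathbb E_a\langle q,y\rangle .$$
By (1) and Pinsker's inequality, every row of $P$ is within total variation $\delta/4$ of $p$. Therefore
$$\operatorname{osc}(Py)\le\tfrac\delta2\operatorname{osc}y.\tag{8}$$

Put $x=\log(q_a/p_a)\in[-\delta,\delta]$. Then $\xi_a-\langle q,\xi\rangle=x-\mathrm{KL}(q\|p)$. Because the noise has mean zero, $\mathbb Ex=-\mathbb E\,\mathrm{KL}(p\|q)\in[-\delta^2/8,0]$. The reweighted law is the exponential tilt by $x$, so
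$$\mathbb E_ax-\mathbb Ex=\int_0^1\operatorname{Var}_\lambda(x)\,d\lambda\in[0,\delta^2],$$
where $\operatorname{Var}_\lambda$ uses the tilt by $\lambda x$. It follows that $-\delta^2/4\le r_a\le\delta^2$. By (8),
$$\operatorname{osc}b\le\frac{5\delta^2/4}{1-\delta/2}\le2\delta^2 .$$
Finally, $\langle\bar q,r\rangle=0$, so $\langle\bar q,b\rangle-b_a\le-r_a+\operatorname{osc}(Pb)\le\delta^2/4+\delta^3$. This proves (i).

For (ii), let $y=\xi-b$ and $X=y_a-\langle q,y\rangle$, so that $|X|\le\operatorname{osc}y\le2\delta$. Equation (6) says that $\mathbb E_aX=0$ for all $z$. The derivative of $\log q_a$ in direction $v$ is $v_a-\langle q,v\rangle$, and any nonrandom multiple of $X$ has zero mean under $\mathbb E_a$. Differentiation therefore gives
$$\dot b_a-(P\dot b)_a=-\mathbb E_a\big[\operatorname{Cov}_q(y,v)+X\langle q-p,v\rangle\big].$$
Let $\varsigma^2=\operatorname{Var}_q(v)$. Then $|\operatorname{Cov}_q(y,v)|\le\delta\varsigma$ and
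$$|\langle q-p,v\rangle|=|\operatorname{Cov}_q(p/q,v)|\le(e^\delta-1)\varsigma .$$
Since $q_a/\bar q_a\le e^{2\delta}$, we also have $\mathbb E_a\varsigma\le e^{2\delta}\sqrt{v^\top\bar Fv}$. With (8), these bounds give
$$\operatorname{osc}\dot b\le\frac{2\delta(2e^\delta-1)e^{2\delta}}{1-\delta/2}\sqrt{v^\top\bar Fv}.$$
The coefficient increases with $\delta$ and is below $1.48$ at $\delta=1/4$. ∎

**Lemma A.2 (Local Ascent).** Let $\delta\le1/4$. For the step (7), put $v=z'-z$, $D=\langle v,\bar q(z')-\bar q(z)\rangle$, and $\Phi(\cdot)=\langle\bar q(\cdot),Q\rangle/\beta+\mathcal M(\cdot)$. Then $D\ge0$ and
$$\Phi(z')-\Phi(z)\ge D/2,\qquad\|\bar q(z')-\bar q(z)\|_1\le\sqrt D .$$

*Proof.* Use a subscript $\tau$ for evaluation at $z+\tau v$, and let $\nu_\tau=\sqrt{v^\top\bar F_\tau v}$. Then $D=\int_0^1\nu_\tau^2\,d\tau$. By (6) and (7),
$$\Phi(z')-\Phi(z)=\int_0^1v^\top\bar F_\tau(Q/\beta+b_\tau)\,d\tau=D+\int_0^1v^\top\bar F_\tau(b_\tau-b_0)\,d\tau .$$
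Cauchy–Schwarz and Lemma A.1(ii) bound the last integrand in absolute value by
$$\tfrac12\nu_\tau\operatorname{osc}(b_\tau-b_0)\le\tfrac34\nu_\tau\int_0^\tau\nu_\lambda\,d\lambda .$$
The integral of this bound is $\frac38(\int_0^1\nu_\tau\,d\tau)^2\le\frac38D$, which proves the first inequality. The second follows by integrating $\|\bar F_\tau v\|_1\le\nu_\tau$. ∎

### A.3 The Regret Bound

*Proof of Theorem 2(a).* Let $\bar q_t,V_t,Q_t$ be the marginal sampler policy and its values in round $t$. Call a sequence $x_t$ *slow* if $\sum_{t<N}\|x_{t+1}-x_t\|=o(N)$. We show by backward induction over histories that $V_t(s)$ is slow and $\sum_{t<N}D_t(s)=o(N)$.

Terminal values are constant. If the values of the successors of $s$ are slow, so is $Q_t(s,\cdot)$. The function $\Phi_t$ of Lemma A.2 takes values in $[0,1/\beta+\delta^2/4]$, and $|\Phi_{t+1}-\Phi_t|\le\|Q_{t+1}-Q_t\|_\infty/\beta$ pointwise. Summing that lemma gives
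$$\frac12\sum_{t<N}D_t(s)\le\frac1\beta+\frac{\delta^2}4+\frac1\beta\sum_{t<N}\|Q_{t+1}(s,\cdot)-Q_t(s,\cdot)\|_\infty=o(N).$$
By Cauchy–Schwarz, $\sum_{t<N}\sqrt{D_t(s)}=o(N)$. Hence $\bar q_t(\cdot\mid s)$ is slow, and so is $V_t(s)=\langle\bar q_t,Q_t\rangle$. This completes the induction.

Now fix $(s,a)$ and let $\Lambda_t=\Psi(z_t)-z_{t,a}$, which is nonnegative because $\mathbb E\xi_a=0$. Convexity of $\Psi$ gives
$$\Psi(z_{t+1})-\Psi(z_t)\le\langle\bar q_{t+1},v_t\rangle=\langle\bar q_t,v_t\rangle+D_t .$$
Thus $v_{t,a}-\langle\bar q_t,v_t\rangle\le\Lambda_t-\Lambda_{t+1}+D_t$. Substitute (7), apply Lemma A.1(i), and average over $t$:
$$\frac1N\sum_{t<N}\big(Q_t(s,a)-V_t(s)\big)\le\beta\Big(\frac{\delta^2}4+\delta^3\Big)+o(1).$$
Telescoping $V_t$ along a rollout of an optimal policy $\pi^\star$ gives
$$J^\star-J(\theta_t)=\mathbb E_{\pi^\star}\sum_u\big(Q_t(s_u,a_u)-V_t(s_u)\big).$$
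There are finitely many pairs $(s,a)$, so the limiting average regret is at most $\beta T(\delta^2/4+\delta^3)=2\beta\kappa(1+4\delta)$. ∎

For the trainer anchor of Section 5.3, the step is $z'=z+Q/\beta$. The same argument with $b$ and $\mathcal M$ deleted shows that its average regret tends to zero.

### A.4 The Three-Token Task

*Proof of Theorem 2(b).* The tokens are $0,+,-$, and the reward is $\Delta$ times the fraction of zeros. Let $h=\delta/2$ and $\xi(s)=\zeta_s(0,h,-h)$, with independent fair signs $\zeta_s$. Suppose every history has logits $(0,x_t,x_t)$. Then $Q_t(s,\cdot)$ equals $(\Delta/T,0,0)$ up to a constant.

We claim that $b=(0,1,1)\,h\tanh h$ solves the first equation in (6). For either sign of $\zeta_s$, the mean of $\xi_a$ under $q$, conditional on $a\ne0$, is $h\tanh h$. Hence $\langle q,\xi-b\rangle=0$, and $F(q)(\xi-b)$ has coordinates $q_a(\xi_a-b_a)$. The first coordinate is zero. The other two sum to zero and are exchanged when $\zeta_s$ changes sign, so both have mean zero. This proves the claim.

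By (7), the logits keep their form, with
$$x_{t+1}=x_t+h\tanh h-\frac{\Delta}{\beta T}.$$
The increment is a positive constant. Therefore $J(\theta_t)=\Delta/(1+2e^{x_t}\cosh h)\to0$ for every $x_0$. A very negative $x_0$ makes the initial return arbitrarily close to $\Delta$. ∎

## B Proofs for Correlated Noise

*Proof of Theorem 3(a).* Put $\phi(s)=\partial z_\theta(s)v$. By (4),
$$\langle v,B\rangle=\mathbb E\sum_u\operatorname{Cov}_{q_\xi}\big(\phi(s_u),\xi(s_u)\big).$$
Each covariance has absolute value at most $\delta/4$, so $|\langle v,B\rangle|\le T\delta/4$.

The derivative of $\operatorname{Cov}_{q_{\lambda\xi}}(\phi,\xi)$ in $\lambda$ is the central moment $\mathbb E_{q_{\lambda\xi}}[(\phi-\bar\phi)(\xi-\bar\xi)^2]$. Its absolute value is at most $\delta^2/4$. Replacing each covariance by
$$c(s,\xi)=\operatorname{Cov}_{p_\theta}\big(\phi(s),\xi(s)\big)$$
therefore changes the sum by at most $T\delta^2/4$.

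The function $c$ is linear in $\xi(s)$, so it has mean zero at each fixed $s$. For independent noise this gives $\mathbb Ec(s_u,\xi)=0$, which proves the second claim.

In general, $c(s_u,\xi)$ would have mean zero if the trainer generated $s_u$. For fixed $\xi$, (1) and Pinsker's inequality show that the trainer's and sampler's laws of $s_u$ are within total variation $\delta\sqrt{u-1}/4$. Since $c$ ranges over an interval of length $\delta/2$, we obtain $|\mathbb Ec(s_u,\xi)|\le\delta^2\sqrt{u-1}/8$. Summing,
$$|\langle v,B\rangle|\le\frac{T\delta^2}4+\frac{T^{3/2}\delta^2}{12}\le\frac{T^{3/2}\delta^2}3 .\qquad∎$$

*Proof of Theorem 3(b).* Let $\mu=\mathbb E[\zeta\chi]$ and $m=2j+1$. In the preamble, the variables $\zeta a_u$ are independent signs with mean $\tanh(\delta/2)\ge0.46\,\delta$. Differentiating the binomial tail in this mean gives
$$\mu=\int_0^{\tanh(\delta/2)}m\binom{2j}{j}4^{-j}(1-y^2)^j\,dy .$$
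We have $\binom{2j}j4^{-j}\ge(2m)^{-1/2}$, and $(1-y^2)^j\ge1/2$ when $y^2\le1/m$. Hence $\mu\ge\frac17\min\{1,\delta\sqrt m\}$.

The hypotheses give $\delta\le\frac1{14}\min\{1,\delta\sqrt m\}$, $m\ge T/2$, and $n\ge0.49\,T$. Consequently,
$$n\delta(\mu-\delta)\ge\frac{0.49}{14\sqrt2}\,\Gamma\ge\frac\Gamma{50}.\tag{9}$$

The answer error $\xi$ equals $-\delta$ with probability $(1+\mu)/2$ and $+\delta$ otherwise. The two action values at an answer history differ by $1/n$. Therefore
$$B=n\,\mathbb E[f(\theta+\xi)\,\xi],\qquad U=\bar f+\beta B,\qquad\bar f=\mathbb Ef(\theta+\xi).$$
At $\theta=0$, $B=-n\delta\mu f(\delta)\le-\Gamma/250$, because $f(\delta)\ge1/5$.

For general $\theta$, use $|(\log f)'|\le1$ and the fact that $\tanh$ is $1$-Lipschitz:
$$\frac{B}{n\bar f}=-\delta\tanh\Big(\operatorname{artanh}\mu+\frac12\log\frac{f(\theta-\delta)}{f(\theta+\delta)}\Big)\le-\delta(\mu-\delta).$$
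With (9), this gives $U\le\bar f\,(1-\beta\Gamma/50)<0$ everywhere.

Gradient steps thus decrease $\theta$. They have no finite limit, because $U$ is continuous and never zero.

For exact fitting, the part of (2) that depends on $\theta'$ is
$$\frac n{2\beta}\,\mathbb E\Big[f(\theta+\xi)\Big(\frac1n-\beta(\theta'-\theta-\xi)\Big)^2\Big].$$
Its minimizer satisfies $\theta'-\theta=U/(\beta n\bar f)\le(1-\beta\Gamma/50)/(\beta n)$, a negative constant. In both iterations $\theta_t\to-\infty$, so $J(\theta_t)\to0$. ∎

## C Proofs for General Anchors

*Proof of Theorem 4.* Fix $x$ and $0<\lambda\le1$. The noise that equals $x$ with probability $\lambda/(1+\lambda)$ and $-\lambda x$ otherwise satisfies Assumption 1. Immunity gives $G(x)=G(-\lambda x)/(-\lambda)$. Letting $\lambda\to0$ and using the restoring property,
$$G(x)=\beta\mathcal Fx\quad\text{for every }x.$$

Draw $x$ uniformly from $\{\pm\delta\}^{\mathcal S}$. Fix $s$, and let $\mathbb E'$ denote expectation given all coordinates of $x$ except $x(s)$. These coordinates determine $d_x(s)$, and
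$$\mathbb E'[x(s)g_s]=\beta\delta^2d_0(s)/4 .$$
For a rollout that misses $s$, neither its probability nor its record depends on $x(s)$. Such rollouts contribute zero to the left side. Cauchy–Schwarz on the remaining event gives
$$\big(\beta\delta^2d_0(s)/4\big)^2\le\delta^2d_x(s)\,\mathbb E'g_s^2 .$$
Averaging and summing over $s$,
$$\sup_x\mathbb E_x\|g\|^2\ge\frac{\beta^2\delta^2}{16}\,\mathbb E\sum_s\frac{d_0(s)^2}{d_x(s)} .$$
With $N$ rollouts, $s$ is visited with probability at most $Nd_x(s)$, so the same bound holds after division by $N$.

Summing $d_0^2/d_x$ over the two children of $s$ multiplies its value at $s$ by
$$\frac1{4\sigma(x(s))}+\frac1{4\sigma(-x(s))}=\cosh^2\frac{x(s)}2 .$$
The sum over histories with $u$ tokens therefore equals $\cosh^{2u}(\delta/2)$ when $x\in\{\pm\delta\}^{\mathcal S}$. This proves the lower bound.

For any $x\in[-\delta,\delta]^{\mathcal S}$, that sum is at most $\cosh^{2u}(\delta/2)$. The displayed rule has $\mathbb E_xg_s^2=\beta^2x(s)^2d_0(s)^2/(16d_x(s))$, so it attains the bound. Its mean is $\beta\mathcal Fx$, so it is restoring and immune. ∎

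*Proof of Theorem 5.* Only answer logits depend on $\theta$, so $g=\sum_{u>m}c_u$. Let $E=\{\chi\ne\zeta\}$. For $u>m$, this event is determined by $\zeta$ and $s_u$.

Outside $E$, the target logit is $\theta-\delta+1/(\beta n)<\theta$, so anchoring gives $\mathbb E[c_u\mid\zeta,s_u]\le0$. Hence
$$\mathbb Eg\le\mathbb E[g\mathbf 1_E]\le\sqrt{\Pr(E)\,\mathbb Eg^2}.$$
By Markov's inequality,
$$\Pr(E)\le\mathbb E\exp\Big(-\frac\delta2\sum_{u\le m}\zeta a_u\Big)=\cosh^{-m}\frac\delta2 .$$
The two bounds prove the claim. ∎

*Proof of Proposition 6.* Given $\xi$ and $s_u=s$, the $u$th term of $g^{\rm refl}$ has mean
$$w_u\,\partial z_\theta(s)^\top F\big(p_\theta(\cdot\mid s)\big)\big(Q^\xi(s,\cdot)+\beta\xi(s)\big).$$
With two tokens, the coefficient of $\nabla z_\theta(s)$ is $w_u\beta f(z_\theta(s))\big(z^+(s)-z_\theta(s)\big)$, so the update is anchored.

The mean of the term proportional to $\beta$ is
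$$\beta\sum_s\partial z_\theta(s)^\top F\big(p_\theta(\cdot\mid s)\big)\,\mathbb E\big[\min\{d_\xi(s),d_{-\xi}(s)\}\,\xi(s)\big].$$
The expression inside the expectation is odd in $\xi$, so symmetry makes it vanish.

Next fix $\xi$ and let the trainer generate $s_u$. Then
$$\log\frac{d_{\pm\xi}(s_u)}{d_0(s_u)}=\pm S-K_\pm,\qquad S=\sum_{i<u}\big(\xi_{a_i}(s_i)-\langle p_\theta(\cdot\mid s_i),\xi(s_i)\rangle\big),$$
where $K_\pm$ is the sum of $\mathrm{KL}(p_\theta\|q_{\pm\xi})$ along the prefix. By (1), $K_\pm\le\kappa$. The sum $S$ is a martingale with $\mathbb E_{p_\theta}S^2\le T\delta^2/4=2\kappa$. Jensen's inequality gives
$$\mathbb E[w_u\mid\xi]=\mathbb E_{p_\theta}\min_\pm e^{\pm S-K_\pm}\ge e^{-\kappa-\mathbb E_{p_\theta}|S|}\ge e^{-\kappa-\sqrt{2\kappa}} .$$

On the majority task, let $W=\sum_{u>m}\mathbb Ew_u\ge ne^{-\kappa-\sqrt{2\kappa}}$. The mean update is $f(\theta)W/n>0$. Since $|\ell_u|\le\delta$ and $0\le w_u\le1$,
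$$\mathbb E(g^{\rm refl})^2\le e^{2\delta}(1+\beta\delta)^2\,\mathbb E\Big(\sum_{u>m}w_u\Big)^2\le e^{2\delta}(1+\beta\delta)^2\,nW .$$
Dividing by the squared mean and using the lower bound on $W$ completes the proof. ∎
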